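# Precision Lower Bounds for Perfect Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of bits per parameter that a linear Gaussian Bayesian network needs in order to be perfect, when its weights and noise variances are fixed-point numbers with a common denominator. The bounds concern worst-case graphs and hold for every choice of parameters, random or not. On $m$ variables, $\Omega(m^{1/5})$ bits are needed for the network to be perfect under every intervention, and $\Omega(m^{1/2})$ bits are needed for its covariance matrix to have no accidentally vanishing minor. For these two properties, the $O(m)$ bound given by the method of Meek and Chickering is therefore optimal up to a polynomial. For perfectness alone we prove the weaker bound $\Omega(\log m)$, which shows that no finite set of rational values serves all graphs. In contrast, two bits suffice for every discrete network, even under interventions.

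## 1 INTRODUCTION

We study an existence problem: given a graph and a number format, is there any setting of the parameters whose distribution is perfect for the graph? Meek and Chickering (2003) show that a discrete network on $m$ variables with boundedly many states has a perfect distribution with $O(m)$ bits per parameter. They note that their bounds are not tight, and they suggest extending the method to continuous variables. It does extend to linear Gaussian networks, where it again gives $O(m)$ bits.

In this paper, we show that there is a limit to how far the Gaussian bound can be improved. For every precision we construct a graph on which *every* parameter setting fails to be perfect. Our main results concern two stronger properties that learning algorithms rely on. Algorithms that perform experiments need the manipulated distributions to be perfect (e.g., Eberhardt, Glymour & Scheines, 2005). Algorithms that search for latent variables need vanishing minors of the covariance matrix to be explained by the graph (e.g., Silva, Scheines, Glymour & Spirtes, 2006; Sullivant, Talaska & Draisma, 2010). For both properties, a graph of size polynomial in $b$ defeats every $b$-bit parameter setting. On these graphs no sampling scheme, even one with rejection, can generate a benchmark that has the property.

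Earlier work measures how common imperfection is. Non-perfect parameters have measure zero (Meek, 1995; Spirtes, Glymour & Scheines, 2000) and are nowhere dense (Boeken, Forré & Mooij, 2024), although nearly non-perfect Gaussian parameters can have large volume (Uhler, Raskutti, Bühlmann & Yu, 2013). None of these results decides whether a finite grid contains a perfect point, and we know of no earlier unbounded lower bound for that question.

The closest result that we know comes from coding theory. Kane, Lovett and Rao (2019) prove that labeling the edges of $K_{r,r}$ by binary vectors so that no simple cycle sums to zero takes $\Omega(r)$ bits per label. The corresponding condition on products of integer weights is met by distinct primes with $O(\log r)$ bits, so our problem needs a different argument.

## 2 GAUSSIAN NETWORKS AND PERFECT DISTRIBUTIONS

A *Gaussian network* on a directed acyclic graph (DAG) $\mathcal G$ with $m$ vertices is a system

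$$X_v=\sum_{u\in \mathrm{pa}(v)}\lambda_{uv}X_u+\epsilon_v ,$$

where the $\epsilon_v$ are independent centered Gaussians with variances $\omega_v>0$. Its parameters are the *weights* $\lambda_{uv}$ and the *variances* $\omega_v$. We identify vertices with variables. The covariance matrix $\Sigma$ is positive definite, and its entries are polynomials of degree less than $2m$ in the parameters.

An *experiment* on a set $I$ of variables deletes all edges into $I$ and gives the variables in $I$ independent distributions. In a Gaussian network we take $X_v=\epsilon_v$ for $v\in I$, although our lower bound does not depend on the variances that the experiment uses. In a discrete network we allow any strictly positive distributions.

### 2.1 PERFECTNESS

A network is *perfect* if its conditional independencies are exactly the d-separations of its graph. It is enough to check statements $X_i\perp\!\!\!\perp X_j\mid C$ about two single variables (Meek & Chickering, 2003, Proposition 7).

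In a Gaussian network, such a statement holds exactly when $\mathrm{Cov}(X_i,X_j\mid C)=0$. Equivalently, the minor of $\Sigma$ with rows $C\cup\{i\}$ and columns $C\cup\{j\}$ vanishes. This minor is the zero polynomial exactly when $C$ d-separates $i$ from $j$ (Spirtes et al., 2000; Sullivant et al., 2010).

We use two stronger properties, each of which implies perfectness.

- A network is *perfect under experiments* if every experiment, including the empty one, yields a distribution that is perfect for the manipulated graph.
- A Gaussian network is *rank-perfect* if the only minors of $\Sigma$ that vanish are those that vanish for all parameter values.

## 3 REPRESENTING DISTRIBUTIONS

Let $b\ge1$ and write $N=2^b$. A Gaussian network is a *$b$-bit network* if there is an integer $1\le L\le N$ such that every parameter equals $l/L$ for some integer $l$ with $|l|\le N$. We call $l$ the *numerator* of the parameter. This format includes binary fixed point, and it includes the grid $l/(2^b-1)$ of Meek and Chickering with a sign added.

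Their argument gives the following upper bound.

**Proposition 1** *If $m\ge2$ and $b>2m+4\log_2m+1$, then every DAG on $m$ vertices has a $b$-bit Gaussian network that is both rank-perfect and perfect under experiments.*

**Proof:** There are at most $4^m$ minors of $\Sigma$, and at most $m^24^m/8$ pairs consisting of an experiment and an independence statement. Each gives a polynomial of degree at most $2m^2$. The product of those that are not identically zero has degree at most $2m^44^m<N$. By the Schwartz–Zippel theorem, it is nonzero at some point with all coordinates in $\{1/N,\dots,N/N\}$. □

For discrete tables, the dependence on $m$ can be removed. As in Meek and Chickering (2003), the parameters of a discrete variable are its probabilities of taking state $k$, given its parents and given that it takes no earlier state. Their two-bit grid is $\{0,1/3,2/3,1\}$.

**Proposition 2** *For every DAG and all numbers of states $r_v\ge2$, some discrete network with all free parameters in $\{1/3,2/3\}$ is perfect under experiments.*

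The proof is in Section 6.3. Two bits are optimal for any graph with an edge, because parameters in $\{0,1\}$ make every variable constant.

## 4 GRAPHS WITHOUT PERFECT DISTRIBUTIONS

We now state the lower bounds, which show that Proposition 2 has no Gaussian counterpart. The proofs are in Section 6.2.

**Theorem 1** *For every $b$ there is a DAG with at most $2^{17}b^5$ vertices on which no $b$-bit Gaussian network is perfect under experiments. There is also such a DAG with $O(b^5\log^2 2b)$ vertices and at most three parents per vertex.*

The spurious independence that we find has at most two conditioning variables. Some conditioning is necessary, since positive weights preserve all marginal dependencies in every experiment.

**Theorem 2** *If $2^r\ge 2r^2 8^b$, there is a DAG with $r^2+2r$ vertices on which no $b$-bit Gaussian network is rank-perfect. For every $b$ there is also such a DAG with $O(b^2\log^2 2b)$ vertices and at most three neighbors per vertex.*

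Thus $(9+o(1))b^2$ vertices suffice. For example, $r=111$ gives a graph with 12,543 vertices and no rank-perfect 32-bit network.

**Theorem 3** *For every $b$ there is a DAG with at most $2^{16b+15}$ vertices on which no $b$-bit Gaussian network is perfect.*

Every finite set of rationals lies in some $b$-bit format. By Theorem 3, no fixed floating-point format serves all graphs either.

Adding isolated vertices preserves these conclusions. The least number of bits that serves every DAG on $m$ vertices is therefore bounded as follows.

| Network | Property | Lower bound | Upper bound |
|---|---|---|---|
| Gaussian | perfect under experiments | $\Omega(m^{1/5})$ | $O(m)$ |
| Gaussian | rank-perfect | $(1/3-o(1))\sqrt m$ | $O(m)$ |
| Gaussian | perfect | $\Omega(\log m)$ | $O(m)$ |
| Discrete | perfect, or perfect under experiments | 2 | 2 |

## 5 DISCUSSION

For the two stronger properties, the required precision is $m^{\Theta(1)}$, but we have not determined the exponents. For perfectness alone, we do not obtain a polynomial lower bound. The proof of Theorem 1 closes paths by intervening. Closing them by conditioning would also supply evidence about earlier variables, and this destroys the exact ratios that the proof needs.

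The polynomial bounds use the common denominator. We do not claim them for formats in which each parameter has its own denominator or exponent. Finally, Proposition 2 concerns existence, and it does not determine the precision needed by uniform Dirichlet sampling.

## 6 APPENDIX: PROOFS

We first outline the proof of Theorem 1. The parameters are chosen after the graph, so we cannot assume that any two weights are equal. The pigeonhole principle gives two families of paths with equal total weight, but a cancellation needs *opposite* totals.

We bridge this gap in three steps. First, two equal subset sums let an experiment double a total effect exactly. Second, repeated doubling and one forced change of sign give a short list of possible effects of a single chain that sums to zero. These effects belong to different experiments, so they do not yet cancel. Third, a rank argument selects one effect from each of several parallel chains so that they cancel in a single experiment.

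### 6.1 ZERO SUMS

We repeatedly use the classical observation that $w$ integers of absolute value at most $G$ have at most $wG+1$ distinct subset sums.

**Lemma 1** *Let $a_1,\dots,a_w$ be integers with $|a_i|\le G$, where $2^w>wG+1$. There are nonempty index sets $I$ and $I^+$ with $\sum_{I^+}a_i=2\sum_I a_i$.*

**Proof:** Two distinct subsets have the same sum. Removing their intersection leaves disjoint sets $I,I'$ with the same sum, and we may assume $I\neq\emptyset$. Take $I^+=I\cup I'$. □

The next proof uses the rank bound for the Sperner capacity of a directed cycle (Calderbank, Frankl, Graham, Li & Shepp, 1993; Blokhuis, 1993; Alon, 1998).

**Lemma 2** *Consider $n$ lists of integers. Suppose that each has length between $2$ and $s$, sums to zero, and has partial sums of absolute value at most $M$. If $n>s\ln(2nM+1)$, then one can choose a nonempty set of lists, and one entry from each chosen list, so that the chosen entries sum to zero.*

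**Proof:** Let list $k$ have length $s_k$, and let $u_k(x)$ be the sum of its first $x$ entries. Because the list sums to zero, $u_k$ is well defined on $\mathbb Z/s_k$, and $u_k(x+1)-u_k(x)$ is always an entry of the list.

The function $\phi(x)=\sum_k u_k(x_k)$ on $\prod_k\mathbb Z/s_k$ takes at most $2nM+1$ values. Since

$$\prod_k \frac{s_k}{s_k-1}\ge e^{n/s}>2nM+1,$$

$\phi$ is constant on some set $A$ with $|A|>\prod_k(s_k-1)$.

Define $K_k(x,y)$ to be $1$ if $y=x$, to be $-1$ if $y=x+1$, and to be $0$ otherwise. The rows of $K_k$ sum to zero, so $K=\bigotimes_kK_k$ has rank at most $\prod_k(s_k-1)$. Its principal submatrix on $A$ has ones on the diagonal and is too large to be the identity. Hence $K(x,y)\ne0$ for some distinct $x,y\in A$. This means that $y_k\in\{x_k,x_k+1\}$ for every $k$. The sum

$$\sum_{k:\,y_k\ne x_k}\bigl(u_k(x_k+1)-u_k(x_k)\bigr)=\phi(y)-\phi(x)=0$$

has the required form. □

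### 6.2 MAIN RESULTS

A network with a weight $\lambda_{uv}=0$ is not perfect, because $X_v$ is independent of $X_u$ given its other parents. The two variables are also marginally independent in the experiment on all variables except $X_v$. We therefore assume that all weights are nonzero.

**Theorem 1** *For every $b$ there is a DAG with at most $2^{17}b^5$ vertices on which no $b$-bit Gaussian network is perfect under experiments. There is also such a DAG with $O(b^5\log^2 2b)$ vertices and at most three parents per vertex.*

**Proof:** Set $D=6b+1$, $w=4b+2$ and $n=2^{10}b^3$.

*The graph.* The *head* has vertices $U,T_1,T_2,T_3,W$ and edges $U\to T_p\to W$ for $p=1,2,3$. It is joined to a vertex $Y$ by $2n$ disjoint *chains*. Chain $k$ has junctions $J_{k0},\dots,J_{kD}$ and the following parts:

- three *entry switches* $E_{kp}$, with edges $T_p\to E_{kp}\to J_{k0}$;
- for each stage $t=1,\dots,D$, a set of $w$ *switches* $S_{kti}$, with edges $J_{k,t-1}\to S_{kti}\to J_{kt}$;
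- the edge $J_{kD}\to Y$.

A chain has $4+D(w+1)\le53b^2$ vertices, so the graph has at most $2^{17}b^5$.

Fix a $b$-bit network. We experiment only on switches, including entry switches, and we call a switch *open* if we leave it alone. In any such experiment,

$$Y=\tau_1T_1+\tau_2T_2+\tau_3T_3+\eta,\tag{1}$$

where $\eta$ is independent of the head. Here $\tau_p$ is the sum, over the surviving directed paths from $T_p$ to $Y$, of the products of their weights. All these paths have $2D+3$ edges.

*Forcing a change of sign.* Let $u_p$ and $c_p$ be the weights of $U\to T_p$ and $T_p\to W$. Let $\omega_p$ be the noise variance of $T_p$, and put $\sigma=\omega_W+\sum_p\omega_pc_p^2$. For $p\ne q$,

$$\mathrm{Cov}(T_p,T_q)=\omega_Uu_pu_q,\qquad \mathrm{Cov}(T_p,T_q\mid U,W)=-\omega_p\omega_qc_pc_q/\sigma .$$

The product over the three pairs is positive for the first expression and negative for the second. We can therefore fix a pair $p,q$ for which the two expressions have opposite signs. We also have

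$$\mathrm{Var}(T_p)=\omega_p+\omega_Uu_p^2,\qquad \mathrm{Var}(T_p\mid U,W)=\omega_p(\sigma-\omega_pc_p^2)/\sigma .$$

Let $C$ be $\emptyset$ or $\{U,W\}$. Multiply the pair $\bigl(\mathrm{Var}(T_p\mid C),\ \mathrm{Cov}(T_p,T_q\mid C)\bigr)$ by $L^3$ in the first case and by $\sigma L^4$ in the second. This gives nonzero integers $(\gamma,\gamma')$ of absolute value at most $3N^4$. The integer $\gamma$ is positive, and the sign of $\gamma'$ differs between the two cases.

Let $e_{kp}$ be the product of the numerators on the two edges at $E_{kp}$, and define $e_{kq}$ likewise. Put

$$\alpha_k=\gamma e_{kp},\qquad \alpha'_k=\gamma' e_{kq}.$$

Both have absolute value at most $3N^6<2^{D+1}$. For each chain, one of the two choices of $C$ gives $\alpha_k\alpha'_k<0$. Fix $C$ so that this holds for at least $n$ chains, and consider $n$ of those chains.

*Doubling.* Assign to each switch $S_{kti}$ the product of the numerators on its two edges. Since $wN^2\le2^{4b+1}$, Lemma 1 applies to every stage. It gives nonempty sets of switches $I_{kt}$ and $I^+_{kt}$ with sums $g_{kt}$ and $2g_{kt}$, where $|g_{kt}|\le2^{4b+1}$. Let $y_k$ be the numerator on $J_{kD}\to Y$, and put $Z_k=y_k\prod_t g_{kt}$.

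For $0\le j\le D$, we can open exactly $I^+_{kt}$ in the first $j$ stages and exactly $I_{kt}$ in the rest. If $E_{kp}$ is the only open entry switch, we say that the chain has *value* $2^j\alpha_kZ_k$. If $E_{kq}$ is the only one, its value is $2^j\alpha'_kZ_k$. A chain with no open entry switch has value zero. By Equation 1, when every chain is set in one of these ways, $\mathrm{Cov}(T_p,Y\mid C)$ is a positive multiple of the sum of the values.

*Cancelling.* Form a list for chain $k$ as follows. Include $2^j\alpha_kZ_k$ for each power $2^j$ in the binary expansion of $|\alpha'_k|$. Then include $2^j\alpha'_kZ_k$ for each power $2^j$ in the binary expansion of $|\alpha_k|$. Every entry is an attainable value, and the list sums to

$$\bigl(|\alpha'_k|\,\alpha_k+|\alpha_k|\,\alpha'_k\bigr)Z_k=0.$$

Its length is between $2$ and $2D+2\le16b$. Its partial sums are bounded in absolute value by

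$$|\alpha_k\alpha_k'Z_k|\le 2^{2D+2+b+(4b+1)D}\le 2^{52b^2}=:M.$$

Since $2nM+1\le2^{64b^2}$, we have $16b\ln(2nM+1)<2^{10}b^3=n$. Lemma 2 therefore selects a nonempty set of chains, with one value for each, summing to zero. Set these chains to the selected values and close the entry switches of all other chains. In this experiment $T_p\perp\!\!\!\perp Y\mid C$.

However, a selected chain retains a directed path to $Y$ from $T_p$ or from $T_q$. In the latter case, prefix it with $T_p\leftarrow U\to T_q$ if $C=\emptyset$, and with $T_p\to W\leftarrow T_q$ otherwise. The resulting path d-connects $T_p$ and $Y$ given $C$ in the manipulated graph. Hence the network is not perfect under experiments.

*Three parents.* Take $w$ and $n$ to be powers of two. Replace the edges into $Y$, and those into each $J_{kt}$ with $t\ge1$, by complete binary in-trees. All paths from the $T_p$ to $Y$ still have a common length.

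The number assigned to a switch is now a product of $1+\log_2w$ numerators. Lemma 1 applies for some $w=O(b\log2b)$, and then $|g_{kt}|<2^w$. The number $y_k$ is a product of $\log_2 2n$ numerators, so we may take $\log_2M=2D+2+wD+b\log_22n$. Lemma 2 then applies for some $n=O(b^3\log2b)$. The rest of the proof is unchanged, and the graph has $O(nDw)=O(b^5\log^22b)$ vertices. □

**Theorem 2** *If $2^r\ge 2r^2 8^b$, there is a DAG with $r^2+2r$ vertices on which no $b$-bit Gaussian network is rank-perfect. For every $b$ there is also such a DAG with $O(b^2\log^2 2b)$ vertices and at most three neighbors per vertex.*

**Proof:** The graph has vertices $A_i$, $B_j$ and $U_{ij}$ for $i,j\in[r]=\{1,\dots,r\}$, and edges $A_i\leftarrow U_{ij}\to B_j$. In a $b$-bit network, $g_{ij}=L^3\,\mathrm{Cov}(A_i,B_j)$ is an integer of absolute value at most $G=N^3$. If $K$ is any set of roots $U_{ij}$, then $\mathrm{Cov}(A_i,B_j\mid K)$ is zero when $U_{ij}\in K$ and is $g_{ij}/L^3$ otherwise.

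Call $P\subseteq[r]$ *unique for row $i$* if no other subset has the same sum $\sum_{j\in P}g_{ij}$. Each row has at most $rG+1$ unique subsets, and $r(rG+1)<2^r$. Hence some $P$ is unique for no row.

For each $i$, choose $P_i\ne P$ with the same sum as $P$ in row $i$, and let $S_i=P\,\triangle\,P_i$, which is nonempty. Put $x_j=1$ for $j\in P$ and $x_j=-1$ otherwise. Then

$$\sum_{j\in S_i}g_{ij}x_j=0\qquad\text{for every } i.\tag{2}$$

For $R\subseteq[r]$ write $S(R)=\bigcup_{i\in R}S_i$. Choose a minimal nonempty $R$ with $|S(R)|\le|R|$. One exists because $[r]$ satisfies the inequality. Every nonempty proper subset $R'$ of $R$ has $|S(R')|>|R'|$, and every $S_i$ is nonempty. It follows that $|S(R)|=|R|$. By Hall's theorem, there is a bijection $\pi:R\to S(R)$ with $\pi(i)\in S_i$.

Let $K=\{U_{ij}:j\notin S_i\}$. Consider the minor of $\Sigma$ with rows $K\cup\{A_i:i\in R\}$ and columns $K\cup\{B_j:j\in S(R)\}$. By the Schur complement formula, it equals

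$$\pm\det\Sigma_{KK}\cdot\det\bigl(\mathrm{Cov}(A_i,B_j\mid K)\bigr)_{i\in R,\;j\in S(R)} .$$

By Equation 2, the last matrix annihilates the nonzero vector $(x_j)_{j\in S(R)}$, so the minor vanishes. It is not the zero polynomial: give weight one to the edges leaving the roots $U_{i\pi(i)}$ and weight zero to all other edges. Hence the network is not rank-perfect.

For the second statement, take $r$ to be a power of two and replace the edges into each $A_i$ and each $B_j$ by a complete binary in-tree. Now $\mathrm{Cov}(A_i,B_j)$ is a product of $h=1+2\log_2r$ parameters. The same proof applies with $L^h$ in place of $L^3$ and with $G=N^h$. The inequality $r(rG+1)<2^r$ holds for some $r=O(b\log2b)$, and the graph has $O(r^2)$ vertices. □

**Theorem 3** *For every $b$ there is a DAG with at most $2^{16b+15}$ vertices on which no $b$-bit Gaussian network is perfect.*

**Proof:** Let $n=4N^6(2N)^{10}=2^{16b+12}$. Take vertices $T_1,T_2,T_3$ and $n$ copies of each of two modules.

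- A *fork* is a root $U$ with edges to all three $T_p$. It is *off* if we condition on $U$, and *on* otherwise.
- A *collider* has roots $V_1,V_2,V_3$, a vertex $W$, and edges $T_p\leftarrow V_p\to W$. It is *on* if we condition on $W$, and *off* otherwise.

There are $5n+3\le2^{16b+15}$ vertices. The modules are independent, so for $p\neq q$ the conditional covariance of $T_p$ and $T_q$ is a sum of contributions from the modules that are on.

Within a module, write $a_p$ for the weight of the edge into $T_p$. In a collider, also write $c_p$ for the weight of $V_p\to W$ and $\omega_p$ for the variance of $V_p$. A fork and a collider contribute, respectively,

$$\omega_Ua_pa_q\qquad\text{and}\qquad-\frac{a_pa_q\,\omega_p\omega_q\,c_pc_q}{\omega_W+\sum_t\omega_tc_t^2}.$$

A module has at most ten parameters, each with at most $2N$ possible values. Hence there are $4N^6$ identical forks and $4N^6$ identical colliders. The product of the contributions over the three pairs is positive for a fork and negative for a collider. Fix a pair $p,q$ on which these forks and colliders have opposite signs.

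Their contributions have the form $f/L^3$ and $c/(dL^3)$, with integers $|f|\le N^3$, $|c|\le N^6$ and $1\le d\le4N^3$. Turn on $|c|$ of the identical forks and $|f|d$ of the identical colliders, and turn off all other modules. The conditional covariance is $(|c|f+|f|c)/L^3=0$. Yet a fork that is on d-connects $T_p$ and $T_q$. □

### 6.3 DISCRETE NETWORKS

Inequality 3 below is a form of the percolation inequality of van den Berg and Kahn (2001), which van den Berg, Häggström and Kahn (2006) extend to directed graphs. We adapt their induction, including its use of the argument of Ahlswede and Daykin (1978), and track the cases of equality. Fallat et al. (2017) derive perfectness from positive dependence for undirected graphs.

**Proof of Proposition 2:** Let $X_v$ take state 1 with probability $2/3$ if all its parents are in state 1, and with probability $1/3$ otherwise. Set every other free parameter to $1/3$. Fix an experiment and work in the manipulated graph. The distribution is strictly positive, and for each $v$ there are $\kappa_0,\kappa_1>0$ with

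$$P(X_v=1\mid \mathrm{pa}(v))=\kappa_0+\kappa_1\mathbf 1[\text{all parents equal }1].$$

The function $F(S)=P(X_u=1\text{ for all }u\in S)$ is positive and strictly decreasing in $S$. Fix a topological order. Given $v$, write $S_0=S\setminus\{v\}$ and $S_1=S_0\cup\mathrm{pa}(v)$. If $v$ is the last vertex of $S$, then $F(S)=\kappa_0F(S_0)+\kappa_1F(S_1)$.

We claim that

$$F(A)F(B)\le F(A\cup B)F(A\cap B).\tag{3}$$

We also claim that equality implies that $(A,B)$ *splits*. By this we mean that there are sets $A'\supseteq A$ and $B'\supseteq B$ such that:

- $A'\cap B'=A\cap B$;
- $A'\cup B'$ is the ancestral closure of $A\cup B$;
- each vertex of this closure lies, together with all its parents, in $A'$ or in $B'$.

We induct on the position of the last vertex $v$ of $A\cup B$. The empty case is trivial.

Suppose that $v$ lies in only one of the sets, say $A$. For $t=0,1$, induction and monotonicity give

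$$F(A_t)F(B)\le F(A_t\cup B)F(A_t\cap B)\le F(A_t\cup B)F(A\cap B).$$

Summing with weights $\kappa_t$ gives Inequality 3. Equality requires both steps to be tight for $t=1$.

Suppose instead that $v\in A\cap B$. Let $a_t,b_t,c_t,d_t$ be $\kappa_t$ times the value of $F$ at $A_t$, $B_t$, $(A\cap B)_t$ and $(A\cup B)_t$, respectively. Induction and monotonicity give $a_sb_t\le d_{\max(s,t)}c_{\min(s,t)}$. Put $z=d_1c_0$. From $(z-a_0b_1)(z-a_1b_0)\ge0$ we get

$$a_0b_1+a_1b_0\le z+a_0b_0a_1b_1/z\le d_1c_0+d_0c_1 .$$

Adding $a_tb_t\le d_tc_t$ for $t=0,1$ gives Inequality 3. Equality requires $a_1b_0=z$, after exchanging $A$ and $B$ if necessary.

In both cases, equality for $(A,B)$ forces equality for $(A_1,B_0)$ and forces $A_1\cap B_0=(A\cap B)_0$. By induction $(A_1,B_0)$ splits. Add $v$ to the first set of that splitting, and also to the second if $v\in B$. This splits $(A,B)$ and proves the claims.

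Finally, if $X_i\perp\!\!\!\perp X_j\mid C$, then equality holds for $A=C\cup\{i\}$ and $B=C\cup\{j\}$. The splitting shows that $C$ separates $i$ from $j$ in the moral graph of the ancestral closure of $C\cup\{i,j\}$. This is equivalent to d-separation (Lauritzen, Dawid, Larsen & Leimer, 1990). □
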